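\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,array,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The Critical Rate for Modulo Sampling of\\ Infinite Dirac Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modulo folding allows an analog-to-digital converter (ADC) to acquire signals that exceed its dynamic range. For finite-energy bandlimited signals, folding does not change the critical sampling rate. We show that for finite-rate-of-innovation (FRI) signals it does, and we determine by how much. We consider two-sided infinite Dirac streams with a given rate of innovation (RoI), a bounded burst size, and unrestricted real amplitudes. With one continuous filter and one uniform modulo ADC, all such streams can be identified if and only if the sampling rate exceeds twice the RoI. With $M\geq2$ channels at a common rate, the exact factor is $M/(M-1)$. The lower bound holds for all continuous kernels with a summable envelope. The single-channel upper bound is attained by a compactly supported sum-of-sincs kernel with generic coefficients. Each pulse is then determined by a window of samples whose length does not depend on the dynamic range, with no grid, positivity, or separation assumption. For almost every such kernel, unfolding remains exact under bounded noise that is polynomially small in the dynamic range. The results concern identifiability, and we do not give an efficient decoder.
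\end{abstract}

\section{Introduction}
A stream of pulses is described by one amplitude and one delay per pulse. The number of these parameters per unit time is its rate of innovation (RoI), which replaces the Nyquist rate in the theory of finite-rate-of-innovation (FRI) signals \cite{vetterli}. Compactly supported kernels, such as splines \cite{dragotti} and sums of sincs (SoS) \cite{tur}, make it possible to process an infinite stream locally. Multichannel systems can do so at the RoI \cite{gedalyahu}.

The amplitudes of the pulses may vary over many orders of magnitude, and an analog-to-digital converter (ADC) clips whatever exceeds its range. Bhandari et al.\ \cite{uls} showed that a bandlimited signal can instead be folded into the range by a modulo operation and unfolded digitally. For finite-energy bandlimited signals, every rate above the Nyquist rate suffices \cite{romanov,ident}. Romero and Shafkulovska \cite{romero} recently proved that this recovery is stable under an energy bound and unstable without one.

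It is natural to ask whether the RoI plays the same role for FRI signals. The first guarantee for this model used a periodic lowpass kernel and an oversampling factor of $2\pi e$ \cite{sparse}. A Fourier-domain method followed in \cite{ussr}. Mulleti and Eldar \cite{mulleti}, whose work is our starting point, asked for the lowest rate that is possible with a compactly supported kernel, independently of any algorithm. For $L$ pulses in a known interval, they obtained guarantees near the RoI for positive amplitudes or on-grid delays, and near twice the RoI in general. Guo and Bhandari treated two-channel systems \cite{dual} and, later, spline kernels at a rate that grows with the amplitudes \cite{guo}. For sparse vectors, the minimum number of modulo measurements was found in \cite{prasanna}. For unstructured vectors, Guo and Xia \cite{precoded} showed that one additional mixing channel is necessary and sufficient to extend the range.

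These works leave the following questions open.
\begin{itemize}
\item The FRI guarantees concern one isolated burst or a periodic signal. Can a stream that never falls silent be recovered locally, at a rate that does not depend on its amplitudes?
\item The necessary condition in \cite{mulleti} concerns one family of kernels. Is there a penalty for folding that no choice of kernel removes?
\item If there is such a penalty, how much of it can be avoided by adding channels?
\end{itemize}

We answer these questions for two-sided Dirac streams with RoI $\rho$, bounded burst size, and unrestricted real amplitudes. Our contributions are as follows.
\begin{itemize}
\item We show that the critical total rate is exactly $2\rho$ for one channel and $M\rho/(M-1)$ for $M\geq2$ channels with a common sampling interval (Theorem~\ref{thm:main}). At or below this rate, all continuous kernels with a summable envelope fail. Without folding, the critical rate is $\rho$.
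\item We show that the single-channel failure is not confined to periodic signals. Strictly below $2\rho$, for compactly supported $C^1$ kernels and burst size at least three, ambiguous pairs lie close to every pair in an open set of large streams (Theorem~\ref{thm:many}).
\item For every rate above $2\rho$, we give one compactly supported SoS kernel that identifies all streams in the class from windows of explicit length (Theorem~\ref{thm:sos}). No additive constant is left undetermined. This is the main technical result.
\item For almost every such kernel, we prove that unfolding tolerates bounded noise of size polynomially small in the dynamic range (Theorem~\ref{thm:noise}).
\end{itemize}

A factor of two, together with obstructions from periodic points, is familiar from embedding theorems for dynamical systems \cite{sauer,gutman}. Our dimension count is in their spirit. Those theorems do not apply here, because the class of streams is not compact and the observable must be linear before it is folded.

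Section~\ref{sec:problem} defines the model, and Section~\ref{sec:nomod} treats sampling without folding. Section~\ref{sec:ident} presents the critical rate. Section~\ref{sec:design} constructs the single-channel kernel and studies noise. Section~\ref{sec:compare} compares the results with earlier work.

We write $\mathcal M_\lambda(x)=(x+\lambda)\bmod 2\lambda-\lambda$ for the modulo operation, $|I|$ for the length of an interval, and $\overline{\mathbb Q}$ for the field of algebraic numbers. Numbers are algebraically independent if they satisfy no nonzero polynomial equation with rational coefficients. The transcendence degree of a field is the largest number of algebraically independent elements in it.

\section{Problem Statement}
\label{sec:problem}
Consider a finite or infinite stream
\begin{equation}
f(t)=\sum_\ell a_\ell\,\delta(t-t_\ell)
\end{equation}
under the following assumptions.
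\begin{enumerate}
\item[A1] The amplitudes are arbitrary nonzero real numbers, and the delays are distinct real numbers.
\item[A2] For known $\rho>0$ and $B\geq1$, every bounded interval $I$ contains at most $\rho|I|/2+B$ delays.
\end{enumerate}
We denote this class by $\mathcal F(\rho,B)$. Here $\rho$ is the RoI and $B$ is the burst size. For example, the streams with at most $L$ pulses in every half-open interval of length $T$ belong to $\mathcal F(2L/T,L)$.

The stream passes through $M\geq1$ kernels $g_1,\dots,g_M$. We observe $\mathcal M_\lambda(y_i[n])$, where
\begin{equation}
y_i[n]=\sum_\ell a_\ell\,g_i(nT_s-t_\ell),\qquad n\in\mathbb Z .
\end{equation}
The total sampling rate is $M/T_s$. A kernel is \emph{admissible} if it is real and continuous and $\sum_n\max_{0\leq t\leq1}|g(n+t)|<\infty$. Kernels without compact support will be applied only to streams with bounded amplitudes. Our goal is to find the rates at which some admissible kernels distinguish all members of $\mathcal F(\rho,B)$.

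We identify a stream with its amplitude function $a:\mathbb R\to\mathbb R$, which equals $a_\ell$ at $t_\ell$ and vanishes elsewhere. A point where $a\neq0$ is a \emph{pulse}. We call $a$ \emph{$(d,b)$-sparse} if every bounded interval $I$ contains at most $d|I|+b$ pulses. The difference of two members of $\mathcal F(\rho,B)$ is $(\rho,2B)$-sparse.

In all proofs we scale the amplitudes so that $2\lambda=1$. Two streams then have the same modulo samples exactly when the samples of their difference are integers.

\section{Sampling of Streams Without Modulo}
\label{sec:nomod}
We first record a consequence of classical spline theory. Let $\beta$ be the B-spline of order $m\geq2$ with knots $0,1,\dots,m$. It is continuous, symmetric about $m/2$, and positive exactly on $(0,m)$. We use the following form of the Schoenberg--Whitney theorem \cite{deboor}. If $t_1<\dots<t_s$ are real, $n_1<\dots<n_s$ are integers, and $n_j<t_j<n_j+m$ for all $j$, then the matrix $[\beta(t_j-n_i)]$ is invertible.

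\begin{lemma}
\label{lem:spline}
Let $0<d<1$ and $m>b\geq1$. There is $W<\infty$ with the following property. If $a$ is $(d,b)$-sparse and $\sum_ta(t)\beta(t-n)=0$ for all integers $n$ with $|n-t^*|\leq W$, then $a(t^*)=0$.
\end{lemma}
\begin{proof}
Given an integer $x_0$, choose an integer $p\geq x_0$ that maximizes the number of pulses in $(x_0,p]$ minus $p-x_0$. Then $p\leq x_0+b/(1-d)$, and $(p,p+i]$ contains at most $i$ pulses for every $i\geq0$. Symmetrically, near any integer there is an integer $q$ such that $[q-i,q)$ contains at most $i$ pulses for every $i\geq0$. We can therefore choose such $p<t^*<q$, within a bounded distance of $t^*$, with $(1-d)(q-p)\geq m+b$.

Let $t_1<\dots<t_s$ be the pulses in $(p,q)$, and set
\[
n_j=\max\Big\{p+j-1,\ \max_{i\leq j}\big(\lfloor t_i\rfloor-m+1+j-i\big)\Big\}.
\]
These integers increase strictly, $n_1\geq p$, and $t_j<n_j+m$. The choice of $p$ gives $p+j-1<t_j$. Sparsity gives $j-i+1<t_j-t_i+m$. Hence $n_j<t_j$.

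Further, $s\leq q-p-m$, and the choice of $q$ gives $s-i+1\leq q-\lfloor t_i\rfloor$. Hence $n_s\leq q-m$. The samples with indices $n_1,\dots,n_s$ thus involve only the pulses in $(p,q)$, through an invertible matrix. They cannot all vanish unless $s=0$.
\end{proof}

Take $T_s=1$, $d=\rho$, and $b=2B$. The lemma shows that, without folding, one channel suffices at every rate above $\rho$. No rate below $\rho$ suffices. Indeed, $Q+1$ equally spaced pulses per integer period $Q$ can be given amplitudes, not all zero, that annihilate the $Q$ samples in a period. For large $Q$, splitting these pulses alternately gives two streams in the class with equal samples.

\section{Identifiability With Modulo}
\label{sec:ident}
\subsection{The Critical Rate}
Define $\kappa_1=2$, and $\kappa_M=M/(M-1)$ for $M\geq2$.

\begin{theorem}[Critical Rate for Modulo Sampling]
\label{thm:main}
Let $\rho>0$, $B\geq1$, $M\geq1$, and $\lambda>0$.
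\begin{enumerate}
\item If $M/T_s\leq\kappa_M\rho$, then for any admissible kernels there are two distinct periodic streams in $\mathcal F(\rho,1)$ with identical modulo samples. For $M\leq2$, they can be taken to be translates of one uniform pulse train with a constant positive amplitude.
\item If $M/T_s>\kappa_M\rho$, then there are continuous, compactly supported kernels and $W<\infty$, all independent of $\lambda$, with the following property. For every $f\in\mathcal F(\rho,B)$ and every $t$, the modulo samples taken in $[t-W,t+W]$ determine whether $f$ has a pulse at $t$, and its amplitude.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Necessity for $M\geq2$:} Let $T_s=1$ and $k=M-1$, so that $\rho\geq k$. Put $\sigma=(-1)^k$ and $\mathbf g=(g_1,\dots,g_M)^{\mathrm T}$. The curve
\[
\boldsymbol\Gamma(t)=\sum_{n\in\mathbb Z}\sigma^n\mathbf g(n-t)
\]
is continuous and satisfies $\boldsymbol\Gamma(t+1)=\sigma\boldsymbol\Gamma(t)$. With $\mathbf v=(1,0,\dots,0)^{\mathrm T}$, consider
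\[
Q(s)=\det\big[\boldsymbol\Gamma(s+\tfrac1k),\ \dots,\ \boldsymbol\Gamma(s+\tfrac kk),\ \mathbf v\big].
\]
Replacing $s$ by $s+1/k$ permutes the first $k$ columns cyclically and multiplies one of them by $\sigma$. Hence
\[
Q(s+1/k)=(-1)^{k-1}\sigma\,Q(s)=-Q(s),
\]
and $Q$ has a zero $s$. Since $\mathbf v\neq\mathbf0$, there are $a_1,\dots,a_k$, not all zero, with $\sum_\ell a_\ell\boldsymbol\Gamma(s+\ell/k)=c\mathbf v$. After scaling, $c\in\{0,1\}$. The nonzero stream
\[
\mu(t)=\sum_{j\in\mathbb Z}\sum_{\ell=1}^k\sigma^ja_\ell\,\delta(t-s-\ell/k-j)
\]
has the integer sample vectors $\sigma^nc\mathbf v$.

Write $\mu=f_1-f_2$, where $f_1$ uses the even points and $f_2$ the odd points of the grid $s+\mathbb Z/k$. Both streams are periodic, and their pulses are at least $2/k$ apart. They belong to $\mathcal F(\rho,1)$ and have identical modulo samples. For $k=1$, the amplitudes of $\mu$ alternate in sign. After exchanging $f_1$ and $f_2$ and changing signs if needed, we obtain two translates of one positive pulse train.

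\emph{Necessity for $M=1$:} The even and odd samples of one channel form a two-channel system with kernels $g(t)$ and $g(t+T_s)$ and interval $2T_s$. The total rate is unchanged, and $\kappa_1=\kappa_2$. The previous case applies.

\emph{Sufficiency for $M\geq2$:} We use one mixing channel as in \cite{precoded}, with irrational weights in the manner of \cite{dual}. Scale time so that $T_s=k=M-1$. Then $\rho<1$. Take a B-spline of order $m>2B$, and set
\[
g_i(t)=\beta(t+i)\quad(1\leq i\leq k),\qquad g_M=\sum_{i=1}^k2^{i/M}g_i .
\]
Suppose that the difference of two streams has integer samples at instant $n$. The numbers $1,2^{1/M},\dots,2^{k/M}$ are linearly independent over $\mathbb Q$. Thus $y_M[n]=\sum_{i=1}^k2^{i/M}y_i[n]$ forces $y_1[n]=\dots=y_k[n]=0$. As $n$ varies, the first $k$ channels supply all integer translates of $\beta$, and Lemma~\ref{lem:spline} gives the claim.

\emph{Sufficiency for $M=1$:} This follows from Theorem~\ref{thm:sos} in the next section.
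\end{proof}

A second channel therefore does not lower the critical total rate, whereas a third lowers it to $3\rho/2$.

An anti-aliasing kernel cannot reach the single-channel limit. To see this, let $T_s=1$, and suppose that the spectrum of an admissible $g$ vanishes for $|\omega|\geq\pi$. The stream $a\sum_j(-1)^j\delta(t-s-3j)$ produces either zero or a sinusoid of frequency $\pi/3$. In the latter case, we can choose $a$ and $s$ so that the output is $2\cos(\pi t/3)$, which has integer samples. Splitting the stream as before shows that such a kernel fails at all rates up to $3\rho$.

\subsection{Ambiguity Is Not Confined to Periodic Streams}
One might hope to avoid the lower bound by excluding a few periodic signals. The next result, proved in the Appendix, rules this out. Its visibility assumption is necessary for identifiability even without folding.

\begin{theorem}[Abundance of Ambiguous Pairs]
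\label{thm:many}
Let $M=1$, $1/T_s<2\rho$, and $B\geq3$. Let $g$ be a compactly supported $C^1$ kernel for which every single pulse produces at least one nonzero sample. Then there are two periodic streams with unit amplitudes and constants $\epsilon,C,A_0>0$ such that the following holds for every $A\geq A_0\lambda$.

Multiply both streams by $A$. Change each amplitude arbitrarily by at most $\epsilon A$ and each delay by at most $\epsilon$. Then a further change, of at most $C\lambda$ in each amplitude and $C\lambda/A$ in each delay, yields two distinct positive streams in $\mathcal F(\rho,B)$ with identical modulo samples.
\end{theorem}

\section{Filter Design for a Single Channel}
\label{sec:design}
\subsection{The Sampling Kernel}
Assume $1/T_s>2\rho$. Put $d=\rho T_s$, $\eta=1-2d>0$, and $b=2B+1$. Define
\begin{equation}
\begin{aligned}
\nu&=\lceil2/\eta\rceil, & r_0&=\lceil(6b+\nu)/\eta\rceil,\\
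m&=\lceil(2r_0+4b)/\eta\rceil+2, & n_0&=\lceil(m+2b)/\eta\rceil+1,\\
N&=n_0+2m, & K&=\lceil m(N+b)\rceil .
\end{aligned}
\label{eq:par}
\end{equation}
In particular, $N=O(B\eta^{-3}+\eta^{-4})$. Let $\omega_0=2\pi/m$. We use the kernel $g(t)=\varphi(m-t/T_s)$, where $\varphi$ vanishes outside $[0,m]$ and, on this interval,
\begin{multline}
\varphi(s)=\sin^2\!\Big(\frac{\pi s}{m}\Big)\Big[c_0+\sum_{k=1}^K\big(c_{2k-1}\cos k\omega_0s\\
+c_{2k}\sin k\omega_0s\big)\Big].
\label{eq:sos}
\end{multline}
This is a continuously differentiable SoS kernel of order $K+1$.

\begin{theorem}[Local Identifiability With an SoS Kernel]
\label{thm:sos}
Let $1/T_s>2\rho$, and let the real numbers $c_0,\dots,c_{2K}$ in \eqref{eq:sos} be algebraically independent. If two streams in $\mathcal F(\rho,B)$ have the same modulo samples for $m\leq n\leq m+N$, then they coincide on $[n_0T_s,NT_s]$. The same holds after any shift by a multiple of $T_s$.
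\end{theorem}

The hypothesis holds for Lebesgue-almost every coefficient vector $\mathbf c$. An explicit choice is $c_k=e^{-\sqrt{p_k}}$ with distinct primes $p_k$. Indeed, by the Lindemann--Weierstrass theorem \cite{baker}, the exponentials of algebraic numbers that are linearly independent over $\mathbb Q$ are algebraically independent.

From now on $T_s=1$, and \emph{sparse} means $(d,b)$-sparse. For a sparse $a$, define the \emph{snapshots} $u_n$ and the samples $x[n]=y[n+m]$ by
\[
u_n(s)=a(n+s)\quad(0<s<m),\qquad x[n]=\sum_s\varphi(s)u_n(s).
\]
It suffices to prove that, for every sparse $a$,
\begin{equation}
x[0],\dots,x[N]\in\mathbb Z\quad\Longrightarrow\quad a=0\ \text{ on }[n_0,N].
\label{eq:goal}
\end{equation}

A sparse function has about $2d<1$ parameters per sample, which suggests that it cannot make all samples integers. The difficulty is that all samples use the same kernel, so the constraints need not be independent. We show that dependent constraints force the stream to have a short annihilating filter in the time domain. A stream with such a filter has even fewer parameters than there are independent constraints.

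\subsection{Counting Constraints and Parameters}
For a bounded interval $I$, let $\mathbb F(I)$ be the field generated over $\overline{\mathbb Q}$ by the numbers $a(t)$ and $e^{\mathrm j\omega_0t}$, for all pulses $t\in I$. Let $D(I)$ be its transcendence degree. Sparsity gives
\begin{equation}
D(I)\leq2d|I|+2b.
\label{eq:trivial}
\end{equation}
The \emph{phase} of $t$ is the number $\theta\in(0,1]$ with $t\in\theta+\mathbb Z$. For pulses with the same phase, the exponentials differ by roots of unity. Together, these exponentials contribute at most one to $D(I)$.

\begin{lemma}
\label{lem:rank}
Let $a$ be sparse and $0\leq p\leq q\leq N$. If $x[p],\dots,x[q]$ are integers, then
\[
\dim\operatorname{span}\{u_p,\dots,u_q\}\leq D\big((p,q+m)\big).
\]
\end{lemma}
\begin{proof}
Let $r$ be the dimension and $I=(p,q+m)$. Write $\varphi=\sum_kc_k\varphi_k$. Then
\[
x[n]=\sum_kw_{n,k}c_k,\qquad w_{n,k}=\sum_s\varphi_k(s)u_n(s)\in\mathbb F(I).
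\]
There are at most $N+b$ pulses in $I$. The snapshots are therefore jointly supported on at most $m(N+b)\leq2K+1$ points of $(0,m)$. Trigonometric polynomials of order $K$ interpolate arbitrary values at these points, and the factor $\sin^2(\pi s/m)$ does not vanish there. Hence $[w_{n,k}]$ has rank $r$.

We can thus solve for $r$ of the $c_k$ in terms of the others, over $\mathbb F(I)$. The field $\mathbb F(I)(\mathbf c)$ then has transcendence degree at most $D(I)+2K+1-r$. This degree is at least $2K+1$ by the choice of $\mathbf c$.
\end{proof}

For integers $p$ and $r\geq0$, call $a$ \emph{$r$-recurrent at $p$} if $u_p,\dots,u_{p+r-1}$ are linearly independent and there are real $h_0,\dots,h_r$, with $h_r=1$ and $h_0\neq0$, such that
\begin{equation}
\sum_{i=0}^rh_i\,a(t+i)=0
\label{eq:rec}
\end{equation}
for $p<t<p+m$. For $r=0$, this means $u_p=0$.

The next lemma makes no assumption on the samples. The selection of pivots in its proof is the usual construction of Kronecker indices in linear system theory \cite{kailath}.

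\begin{lemma}
\label{lem:count}
Let $a$ be sparse and $r$-recurrent at $p$, with $r\geq1$. Let $I=(p,p+m+r)$. Then all $h_i$ belong to $\mathbb F(I)$, and
\begin{enumerate}
\item $D(I)\leq(1-\eta/2)r+3b+\nu/2$;
\item $D(I)\leq r$ if $r\leq r_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may take $p=0$. Let $\Phi$ be the number of phases of pulses in $I$. Below, $\theta$ ranges over these phases.

The recurrence can be run in both directions. Given $\mathbf h$, any $r$ consecutive values of $a$ on $(\theta+\mathbb Z)\cap I$ therefore determine the others rationally. In particular:
\begin{itemize}
\item[(P)] Every half-open interval of length $r$ inside $I$ contains a pulse of each of the $\Phi$ phases.
\end{itemize}

Put $\mathbf v(t)=(a(t),\dots,a(t+r-1))^{\mathrm T}$. Since the first $r$ snapshots are independent, the vectors $\mathbf v(t)$ with $0<t<m$ span $\mathbb R^r$. Only finitely many of them are nonzero. They satisfy $\mathbf v(t+1)=\mathbf C\mathbf v(t)$, where $\mathbf C$ is the invertible companion matrix of $\mathbf h$.

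Call $t\in(0,m)$ a \emph{pivot} if $\mathbf v(t)$ is not in the span of the $\mathbf v(t')$ with $0<t'<t$. The set $\Pi$ of pivots has $r$ elements. If $t\in(0,m)$ is not a pivot, multiplication by $\mathbf C$ shows that $t+1$ is not a pivot. The pivots of phase $\theta$ are thus
\[
\theta,\ \theta+1,\ \dots,\ \theta+r_\theta-1,\qquad r_\theta\geq0,\quad\sum_\theta r_\theta=r .
\]
In particular, $\Pi\subset(0,r]$.

Let $n\geq0$ be an integer with $\Pi+n\subset(0,m)$. The vectors $\mathbf v(t+n)=\mathbf C^n\mathbf v(t)$, $t\in\Pi$, form a basis. Hence the equations \eqref{eq:rec} at the points of $\Pi+n$ express $\mathbf h$ rationally in the values $a(\theta+n+i)$ with $0\leq i<r+r_\theta$. This proves $h_i\in\mathbb F(I)$. The same values then determine $a$ on all of $I$, so
\begin{equation}
D(I)\leq\Phi+\sum_\theta\#\{0\leq i<r+r_\theta:\ a(\theta+n+i)\neq0\}.
\label{eq:key}
\end{equation}

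\emph{Part 1:} Take $n=0$. The terms with $i<r$ count pulses in $(0,r]$ and contribute at most $dr+b$. Call a phase \emph{short} if $r_\theta\leq\nu$, and \emph{long} otherwise. For short phases, the terms with $i\geq r$ count pulses in $(r,r+\nu]$ and contribute at most $d\nu+b$. The number of long phases is at most $r/\nu\leq\eta r/2$.

It remains to count the short phases themselves, and the terms with $i\geq r$ of the long phases. Let $J=(r,2r]$ if $r<m$, and $J=[m,m+r)$ otherwise. In both cases $|J|=r$ and $\Pi+r\subset J\subset I$. The remaining terms of the long phases count pulses in $J$. By (P), each short phase has a pulse in $J$ as well. All these pulses are distinct, so the two counts add up to at most $dr+b$. Altogether,
\[
D(I)\leq2dr+\eta r/2+3b+d\nu,
\]
which proves part 1.

\emph{Part 2:} Since $r\leq r_0<m$, we may use \eqref{eq:key} for $n=0,\dots,m-r-1$. Let $A_\theta$ be the number of pulses of phase $\theta$ in $I$, and put $k_\theta=A_\theta r/(m-r)$. Each such pulse is counted for at most $r+r_\theta$ values of $n$. Averaging over $n$ gives
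\[
D(I)\leq\Phi+\sum_\theta k_\theta\Big(1+\frac{r_\theta}r\Big)\leq\Phi+\max_\theta k_\theta+\sum_\theta k_\theta .
\]
By (P), each of the $m-r$ intervals $(n,n+r]$ contains a pulse of phase $\theta$. A pulse lies in at most $r$ of these intervals, so $k_\theta\geq1$. It follows that $\Phi+\max_\theta k_\theta\leq1+\sum_\theta k_\theta$, and hence
\[
D(I)\leq1+2\sum_\theta k_\theta\leq1+r\,\frac{2d(m+r)+2b}{m-r}.
\]
The last fraction is less than one, because $\eta m>2r+2b$ by \eqref{eq:par}. Since $D(I)$ is an integer, $D(I)\leq r$.
\end{proof}

We next show that a short recurrence persists as long as the samples are integers.

\begin{lemma}
\label{lem:extend}
Let $a$ be sparse, with $x[0],\dots,x[N]\in\mathbb Z$. If $a$ is $r$-recurrent at $p\geq0$ and $r\leq r_0$, then \eqref{eq:rec} holds for $p<t<N-r+2$.
\end{lemma}
\begin{proof}
Let $e(t)$ be the left side of \eqref{eq:rec}. Suppose that the claim fails, and let $t^*$ be the first point after $p$ with $e(t^*)\neq0$. Then $p+m\leq t^*<N-r+2$.

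Consider the $m-1$ functions $s\mapsto e(n+s)$ on $(0,m)$, for $\lfloor t^*\rfloor-m<n<\lfloor t^*\rfloor$. Their first nonzero values occur at the distinct points $t^*-n$, so they are linearly independent. They lie in the span of $u_p,\dots,u_q$, where $q=\lfloor t^*\rfloor+r-1\leq N$. Lemma~\ref{lem:rank} gives
\[
m-1\leq D\big((p,q+m)\big).
\]
On $(p,t^*+r)$, the recurrence determines all phases and amplitudes from $h_0,\dots,h_{r-1}$ and the pulses in $(p,p+r]$. This part contributes at most $r+2(dr+b)\leq2r+2b$ to the transcendence degree. The remaining interval $[t^*+r,q+m)$ has length at most $m-1$ and contributes at most $2d(m-1)+2b$. Therefore $\eta(m-1)\leq2r_0+4b$, contrary to \eqref{eq:par}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sos}}
Let $a$ be sparse, with $x[0],\dots,x[N]\in\mathbb Z$. By Lemma~\ref{lem:rank} and \eqref{eq:trivial}, the span of $u_0,\dots,u_{n_0-1}$ has dimension at most
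\[
2d(n_0+m)+2b\leq(1-\eta)n_0+m+2b<n_0 .
\]
Choose a shortest dependent run $u_p,\dots,u_{p+r}$ among these snapshots. Both end coefficients of its linear relation are nonzero. Hence $a$ is $r$-recurrent at $p$, and $p+r<n_0$. If $r=0$, Lemma~\ref{lem:extend} gives $a=0$ on $(p,N+2)$, which proves \eqref{eq:goal}.

Suppose that $r\geq1$, and let $I=(p,p+m+r)$. Lemma~\ref{lem:rank} gives $D(I)\geq r$. Part 1 of Lemma~\ref{lem:count} then gives $r\leq r_0$. We construct another sparse function $\tilde a$ that is $r$-recurrent at $p$ and whose field $\tilde{\mathbb F}(I)$ has transcendence degree at least $r+1$. This will contradict part 2 of Lemma~\ref{lem:count}.

\emph{Case 1: $x[p]=\dots=x[p+r-1]=0$.} Divide $a$ by one of its nonzero values in $I$, and call the result $a'$. These $r$ samples remain zero. By Lemma~\ref{lem:rank}, the field $\mathbb F'(I)$ of $a'$ has transcendence degree at least $r$. This field is countable, so there is a real $\tau$ that is transcendental over it. Put $\tilde a=\tau a'$. One amplitude of $\tilde a$ equals $\tau$. Thus $\tilde{\mathbb F}(I)$ contains both $\tau$ and $\mathbb F'(I)$, as required.

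\emph{Case 2: these samples are not all zero.} By Lemma~\ref{lem:extend}, \eqref{eq:rec} holds throughout $I$. Consequently,
\[
\sum_{i=0}^rh_i\,x[n+i]=0,\qquad p\leq n<p+r .
\]
The integers $x[p],\dots,x[p+2r-1]$ are therefore the first $2r$ terms of a nonzero sequence annihilated by $H(z)=\sum_ih_iz^i$. The minimal polynomial of that sequence divides $H$ and has some degree $q$ with $1\leq q\leq r$. Its coefficients solve the nonsingular $q\times q$ Hankel system formed from the first $2q$ terms, so they are rational. Hence $H$ has an algebraic root $\zeta$, and $\zeta\neq0$ because $h_0\neq0$.

Choose a real $\tau$ that is transcendental over $\mathbb F(I)$, and put
\[
\tilde a(t)=\tau^{\lceil t\rceil}a(t).
\]
The snapshots become $\tau^n\tau^{\lceil s\rceil}u_n(s)$. Thus $\tilde a$ is sparse and $r$-recurrent at $p$, with coefficients $\tau^{r-i}h_i$. By Lemma~\ref{lem:count}, these coefficients lie in $\tilde{\mathbb F}(I)$. The monic polynomial that they define has the root $\tau\zeta$. It follows that $\tau$ is algebraic over $\tilde{\mathbb F}(I)$, and then so is every generator of $\mathbb F(I)$. The transcendence degree of $\tilde{\mathbb F}(I)$ is therefore at least $D(I)+1\geq r+1$.

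Both cases are impossible. Hence $r=0$, and the proof is complete.\hfill$\square$

\subsection{Unfolding in the Presence of Noise}
Although the preceding proof is algebraic, it leads to a quantitative noise margin.

\begin{theorem}[Exact Unfolding Under Bounded Noise]
\label{thm:noise}
Let $1/T_s>2\rho$. For almost every $\mathbf c$ in \eqref{eq:sos}, there are $C,\gamma>0$ such that the following holds for all $A\geq\lambda$. Suppose that $f\in\mathcal F(\rho,B)$ has amplitudes bounded by the known value $A$, and that we observe $\mathcal M_\lambda(y[n]+w[n])$ with
\[
|w[n]|\leq C\lambda(\lambda/A)^\gamma\quad\text{for all }n .
\]
Then each unfolded value $y[n]+w[n]$ is uniquely determined by $N+1$ consecutive observations around $n$.
\end{theorem}
\begin{proof}
Let $R=\lceil A/\lambda\rceil$, and normalize as before. Assign numbers of pulses to the closed unit cells of $[0,N+m]$, with at most $dq+2B$ pulses in any $q$ consecutive cells. Let each pulse move within its cell and have an amplitude in $[-R,R]$. Let $Y(\mathbf c,R)$ be the set of all resulting vectors $(x[0],\dots,x[N])$.

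There are finitely many assignments, so $Y$ is compact. It contains the samples of the difference of any two streams under consideration. An interval $I$ meets at most $|I|+2$ cells, so every configuration is $(d,b)$-sparse.

Let $\Delta(\mathbf c,\mathbf z,R)$ be the $\ell^\infty$ distance from $\mathbf z$ to $Y$. Assume that the $c_k$ are algebraically independent. By \eqref{eq:goal}, $\Delta>0$ for every integer vector $\mathbf z$ with $z[n_0]\neq0$. We claim that, for almost every $\mathbf c$ and all such $\mathbf z$,
\begin{equation}
\Delta(\mathbf c,\mathbf z,R)\geq C'R^{-\gamma},
\label{eq:gap}
\end{equation}
where $C'>0$ and $\gamma$ do not depend on $\mathbf z$ or $R$.

Describe a delay $t$ by the point $(\cos\omega_0t,\sin\omega_0t)$. Each cell becomes an arc with algebraic endpoints. On each cell, the samples are polynomials in $\mathbf c$, these points, and the amplitudes, with real algebraic coefficients. By quantifier elimination over the reals \cite{basu}, the graph of $\Delta$ is described by sign conditions on finitely many fixed integer polynomials $F_i(\mathbf c,\mathbf z,R,X)$.

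At given $(\mathbf c,\mathbf z,R)$, some $F_i$ vanishes at $X=\Delta$ without vanishing identically in $X$. Otherwise all signs would be constant near $X=\Delta$, and nearby values of $X$ would also lie on the graph. Dividing by a power of $X$ gives $\sum_jb_j\Delta^j=0$ with $b_0\neq0$. Hence
\[
\Delta\geq\min\Big\{1,\ |b_0|\Big/\sum_{j\geq1}|b_j|\Big\}.
\]
We may assume $\Delta\leq1$, so that $\|\mathbf z\|_\infty=O(R)$. Each $b_j$ is then the value at $\mathbf c$ of an integer polynomial whose degree is at most a fixed $q_0$ and whose coefficients are $O(R^{q_0})$.

Let $P$ be any nonzero integer polynomial of degree at most $q_0$. In a fixed cube, the set where $|P|<\epsilon$ has measure $O(\epsilon^{1/q_0})$, uniformly in $P$, by the multivariate Remez inequality \cite{brudnyi}. The number of such $P$ with coefficients bounded by $T$ is polynomial in $T$. By the Borel--Cantelli lemma, there is an exponent $q_1$ such that almost every $\mathbf c$ satisfies $|P(\mathbf c)|\geq C(\mathbf c)T^{-q_1}$ for all these $P$ and all $T\geq1$. Applying this bound to $b_0$ proves \eqref{eq:gap}.

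Finally, suppose that two signal and noise pairs explain the same window of observations. Their unfolded values differ by an integer vector $\mathbf z$. Its distance from $Y$ is at most twice the noise bound. For small enough $C$, \eqref{eq:gap} forces $z[n_0]=0$.
\end{proof}

Below this noise level, the modulo ADC provides the same data as an ADC with unlimited range and the same noise. The accuracy of the subsequent parameter estimates still depends on the separation and strength of the pulses.

\begin{table*}[!t]
\footnotesize
\centering
\caption{Identifiability Guarantees for Modulo Sampling}
\label{tab}
\begin{tabular}{|m{1.7cm}|m{3.8cm}|m{3.1cm}|m{7.2cm}|}
\hline
Work & Signal model & Kernel & Sampling rate\\ \hline
\cite{romanov,ident} & Finite-energy bandlimited & None & Any rate above Nyquist\\ \hline
\cite{sparse} & Finitely many Diracs & Periodic lowpass & About $2\pi e$ times the RoI suffices\\ \hline
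\cite{mulleti} & Finitely many known pulses & Compact SoS & About twice the RoI suffices; about the RoI for positive amplitudes or on-grid delays\\ \hline
\cite{guo} & Finitely many Diracs & Compact spline & The sufficient rate grows with the amplitudes\\ \hline
This paper & Infinite Dirac streams with bounded burst size & One compact SoS kernel & Any rate above $2\rho$; no admissible kernel works at or below it\\ \hline
This paper & Infinite Dirac streams with bounded burst size & $M\geq2$ compact splines & Any total rate above $M\rho/(M-1)$; no admissible kernels work at or below it\\ \hline
\end{tabular}
\end{table*}

\section{A Comparison With Existing Guarantees}
\label{sec:compare}
Table~\ref{tab} places the results beside earlier guarantees. To our knowledge, Theorem~\ref{thm:main} is the first result on modulo sampling of infinite FRI streams in which a sufficient rate is matched by a lower bound over all admissible kernels.

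The lower bound does not conflict with \cite{mulleti}. There, a single burst is surrounded by silence, and the kernel converts it into a trigonometric polynomial. Positivity then removes a factor of two. For continuing streams it does not, since the ambiguous pair in Theorem~\ref{thm:main} is positive and well separated.

The lower bound also has a consequence for finite streams. With compactly supported kernels, truncating the ambiguous pair gives arbitrarily long finite streams whose modulo samples agree except near the two ends. At or below the critical rate, no decoder with a bounded window can therefore recover all finite streams. The bound does not cover decoders that start from a known silent past. It also uses the absence of an amplitude bound, since a known bound would allow one to avoid folding by attenuation.

In two respects our results are narrower than those of \cite{mulleti}. First, sufficiency is proved for Diracs. It carries over to a known pulse shape when the designed kernel is the convolution of that pulse with a realizable filter, but we do not claim it for every time-limited pulse. Necessity for identifying the parameters holds for any pulse whose convolutions with the filters are admissible. Second, we provide no practical algorithm. The constants in \eqref{eq:par} are large, and the exponent $\gamma$ has not been optimized.

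\section{Conclusions}
We determined the critical rate for modulo sampling of two-sided Dirac streams with bounded burst size and unrestricted amplitudes. With one channel, folding raises it from the RoI to exactly twice the RoI. With $M\geq2$ channels, the factor is $M/(M-1)$. Above these rates, compactly supported kernels determine each pulse from a window that is independent of the dynamic range. Efficient decoding near the single-channel limit and the optimal noise exponent remain open.

\appendix[Proof of Theorem~\ref{thm:many}]
Let $T_s=1$, so that $\rho>1/2$. We find a pair of streams at which the linearized sampling map is onto, after a fixed digital filter has been factored out. We then round the samples.

\emph{Step 1: Removing a common factor.} The Laurent polynomials $G(t,z)=\sum_ng(n-t)z^n$ are nonzero for every $t$. Let $P(z)=\sum_{i\geq0}p_iz^i$, with $p_0=1$, be their greatest common divisor. Write $1/P=\sum_{i\geq0}q_iz^i$, and set $g_0(t)=\sum_iq_ig(t-i)$. Then
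\[
G_0(t,z)=\sum_ng_0(n-t)z^n=G(t,z)/P(z).
\]
The exponents of $G_0$ lie within the range of those of $G$. Thus $g_0$ is $C^1$ and compactly supported. The polynomials $G_0(t,\cdot)$ are nonzero and have no nontrivial common factor. Samples taken with $g$ are the samples taken with $g_0$, convolved with $(p_i)$.

\emph{Step 2: One pulse for every two samples.} Define
\begin{align*}
E(t,z)&=\sum_kg_0(2k-t)z^k,\\
O(t,z)&=\sum_kg_0(2k+1-t)z^k,
\end{align*}
and let $V=E\,\partial_tO-O\,\partial_tE$. We claim that $V(t_0,\cdot)\neq0$ for some $t_0$.

Suppose instead that $V\equiv0$. Given $t_1$, the pair $(E,O)$ is nonzero for $t$ near $t_1$ and $z$ in some real interval. There its direction is independent of $t$. Hence the ratio $[E:O]$, as a pair of Laurent polynomials up to a common factor, is locally constant in $t$ and therefore constant. A unit shift of $t$ sends $(E,O)$ to $(zO,E)$, so $E^2=zO^2$. Comparing degrees gives $E=O=0$, a contradiction.

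For a real sequence $\xi$, put $\psi_\xi(t)=\sum_n\xi_ng_0(n-t)$. Let $\mathcal E$ be the space of sequences for which $\psi_\xi$ and $\psi_\xi'$ vanish on $t_0+2\mathbb Z$. Let $S$ denote the left shift, and let $\xi^{\mathrm e}$ and $\xi^{\mathrm o}$ be the even and odd subsequences of $\xi$. Then
\[
\psi_\xi(t+2k)=\big[E(t,S)\xi^{\mathrm e}+O(t,S)\xi^{\mathrm o}\big]_k .
\]
For $\xi\in\mathcal E$, Cramer's rule shows that $V(t_0,S)$ annihilates $\xi^{\mathrm e}$ and $\xi^{\mathrm o}$. Hence $\mathcal E$ has finite dimension. Moreover, $k\mapsto\psi_\xi(t+2k)$ satisfies the same recurrence for every $t$. If $\psi_\xi$ vanishes on a half-line, it therefore vanishes everywhere. In that case $G_0(t,S)\xi=0$ for all $t$, and B\'ezout's identity gives $\xi=0$.

\emph{Step 3: Adding a few pulses.} Choose $T\geq2$ with $1/4+1/T\leq\rho/2$. By Step 2, we can successively select finitely many points, at least $T$ apart and outside $t_0+2\mathbb Z$, such that no nonzero $\xi\in\mathcal E$ has $\psi_\xi=0$ at all of them. Repeat these points with a period that is a multiple of four and large enough to keep all gaps at least $T$.

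Let the first stream have unit pulses at these points and on $t_0+4\mathbb Z$. Let the second have unit pulses on $t_0+2+4\mathbb Z$. Under sufficiently small uniform perturbations, both streams remain positive and in $\mathcal F(\rho,3)$, and their supports remain disjoint.

Index all their pulses by $\ell$, with $s_\ell=1$ for the first stream and $s_\ell=-1$ for the second. The map
\[
\Psi(\boldsymbol\alpha,\boldsymbol\tau)[n]=\sum_\ell s_\ell\alpha_\ell\,g_0(n-t_\ell-\tau_\ell)
\]
is $C^1$ between spaces of bounded sequences near $(\mathbf1,\mathbf0)$. Its derivative $\mathbf J$ at that point is a banded block Toeplitz operator. By construction, no nonzero sequence annihilates all columns of $\mathbf J$. Its matrix symbol $\hat{\mathbf J}$ therefore has full row rank on the unit circle. The symbol $\hat{\mathbf J}^*(\hat{\mathbf J}\hat{\mathbf J}^*)^{-1}$ is smooth, so it has summable Fourier coefficients and defines a bounded right inverse $\mathbf R$ of $\mathbf J$ on $\ell^\infty$.

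For $\mathbf x$ near $(\mathbf1,\mathbf0)$ and small $\mathbf e\in\ell^\infty$, consider
\[
\mathbf w\mapsto\mathbf w+\Psi(\mathbf x)+\mathbf e-\Psi(\mathbf x+\mathbf R\mathbf w).
\]
This map is a contraction, with constant at most $1/2$, of the ball of radius $2\|\mathbf e\|_\infty$. Its fixed point yields $\mathbf x'$ with
\begin{equation}
\Psi(\mathbf x')=\Psi(\mathbf x)+\mathbf e,\qquad\|\mathbf x'-\mathbf x\|_\infty\leq2\|\mathbf R\|\,\|\mathbf e\|_\infty .
\label{eq:open}
\end{equation}

\emph{Step 4: Rounding.} Let $\mathbf x$ describe the perturbed pair in the theorem, with amplitudes divided by $A$. There is a sequence $\mathbf e$ with $\|\mathbf e\|_\infty\leq1/2$ such that $p*(A\Psi(\mathbf x)+\mathbf e)$ is integer-valued. Indeed, since $p_0=1$, the entries of $\mathbf e$ can be chosen one at a time from any starting index, as in noise-shaping quantization. We let the starting index tend to $-\infty$ and take a pointwise convergent subsequence.

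For large $A$, apply \eqref{eq:open} with $\mathbf e/A$. This changes the actual amplitudes by $O(1)$ and the delays by $O(1/A)$. The difference of the two resulting streams has integer samples, so their modulo samples are identical.\hfill$\square$

\end{document}
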